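# Sampled neural networks are universal on every compact set

Claude

*Autonomous unpublished manuscript*

## Abstract

In a sampled network, every hidden neuron is determined by two points of the input space. Bolager, Burak, Datar, Sun and Dietrich proved that such networks are universal approximators when the input space is a solid neighborhood of a set with positive reach. We remove all geometric assumptions. On every compact subset of $\mathbb R^D$, including finite sets, manifolds and fractals, sampled networks are universal with four hidden ReLU layers, and with two hidden tanh layers. One hidden layer fails for both activations, so the depth for tanh is optimal. If the input space has a single interior point, every depth is universal, which contains the earlier theorem. We also show that two randomly sampled tanh layers interpolate any finite data set with probability tending to one as the widths grow.

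## 1 Introduction

Sampled networks avoid gradient-based training by constructing each hidden weight and bias from a pair of input points [1, 2]. Only the last, linear layer is fitted. The available neurons therefore depend on the input space $\mathcal X$: a smaller space offers fewer pairs, and universality does not pass from a set to its subsets.

Bolager et al. [1, Theorem 1] prove universality for ReLU networks of any depth when $\mathcal X$ is the closed $\epsilon_I$-neighborhood of a compact set with reach greater than $\epsilon_I>0$. They prove the same for one hidden tanh layer. The thickening supplies pairs in every direction near every point. Such pairs are missing on a manifold, on a strange attractor and on a finite training set. In this work, we show that a fixed number of layers makes up for them.

**Arbitrary input spaces.** Four hidden ReLU layers, or two hidden tanh layers, suffice on every compact set. These depths do not depend on the set, the dimension or the accuracy.

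**The role of depth.** For ordinary networks, one hidden layer is always enough. For sampled networks it is not, even on four points in the plane. It is enough as soon as $\mathcal X$ contains one ball, however irregular the rest of $\mathcal X$ is.

**Random sampling.** On finite data, the pairs of a tanh network with two hidden layers need not be designed. Random pairs give exact interpolation with high probability.

## 2 Related work

**Regarding sampled networks,** the construction from pairs is due to Galaris et al. [2]. The closest work to ours is [1], whose definition and constants we use. Later work on recurrent networks [3] and Koopman generators [4] keeps the thickened input spaces of [1]. The latter extends the approximation result to weighted Sobolev norms. We know of no earlier universality theorem for sampled networks on general compact sets.

**Regarding other random features,** Pieper et al. [5] construct weight distributions from derivative data, and Darges [6] proves universality for distributions with dense support. Dense support allows a reduction to the classical theorem [7, 8]. The parameters obtained from pairs in a thin set need not be dense in any open set.

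**Regarding the techniques,** producing polynomials by differentiating in the weights is classical [7, 8], as is the link between ridge functions and polynomial interpolation [9]. For sets with an interior point we use the moment argument from Strichartz's local support theorem for the Radon transform [10]. For deep networks on such sets we follow [1] in passing an affine copy of the input through the first layers. Our argument for finite sets uses complex singularities of tanh networks, as Fefferman [11] did for identifiability. For infinite sets we use theorems of Frisch [12] and Łojasiewicz [13] on real-analytic sets.

## 3 Mathematical framework

Throughout, $\mathcal X\subset\mathbb R^D$ is compact and has at least two points, so that a pair exists. The space $C(\mathcal X,\mathbb R^q)$ carries the uniform norm. For distinct points $a,b$ of a Euclidean space, put
$$t_{a,b}(x)=\frac{\langle b-a,\,x-a\rangle}{\|b-a\|^2}.$$
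We absorb the constants $s_1,s_2$ of [1] into the two activation functions:
$$\phi(t)=\max\{t,0\},\qquad \psi(t)=\tanh\big((t-\tfrac12)\ln 3\big)=\frac{9^t-3}{9^t+3}.$$
Thus $\psi(0)=-1/2$ and $\psi(1)=1/2$.

**Definition 1** ([1]). Let $\varrho\in\{\phi,\psi\}$ and $\Phi^{(0)}(x)=x$. A *sampled network* with $L$ hidden layers is an affine function of $\Phi^{(L)}$, where each of the finitely many components of $\Phi^{(l)}$ has the form
$$x\mapsto\varrho\Big(t_{\Phi^{(l-1)}(a),\,\Phi^{(l-1)}(b)}\big(\Phi^{(l-1)}(x)\big)\Big)$$
for a pair $a,b\in\mathcal X$ with $\Phi^{(l-1)}(a)\ne\Phi^{(l-1)}(b)$.

As in [1], where pairs are drawn with replacement, a pair may occur several times. There the final affine map minimizes a loss. For density we take the uniform loss, so it suffices to exhibit one good affine map.

**Theorem 1.** *For every compact $\mathcal X$, the sampled networks with $L$ hidden layers are dense in $C(\mathcal X,\mathbb R^q)$ in each of the following cases:*

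1. *the activation is ReLU and $L\ge4$ (for finite $\mathcal X$, $L\ge3$);*
2. *the activation is tanh and $L\ge2$.*

*Sketch of proof:* Repeating neurons changes the inner product that the next layer uses. If $\mathcal X$ is infinite, we exploit this at an accumulation point $p$.

For ReLU, two layers build a neuron supported on a small neighborhood of $p$ and finitely many other points. The third layer sends points of its support far away in prescribed directions. Paired with ordinary points, these give almost parallel hyperplanes in the fourth layer, and hence ridge functions.

For tanh, a steep neuron at $p$ and analytic continuation supply a whole line of additional base points. If $\mathcal X$ is finite, we study a determinant as a meromorphic function of the numbers of repetitions. The full proof is in Appendices A.3 and A.4.

The next result gives a condition under which no extra depth is needed. Every input space allowed in [1] satisfies it.

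**Theorem 2.** *If $\mathcal X$ has an interior point relative to its affine hull, then the sampled networks with $L$ hidden layers are dense in $C(\mathcal X,\mathbb R^q)$ for every $L\ge1$ and both activations.*

*Sketch of proof:* Consider a measure that annihilates all first-layer ReLU neurons, and the point of its support farthest from the interior point. Pairing points near the former with points near the latter gives enough hyperplanes to show that the measure vanishes there. For tanh, analytic continuation suffices. See Appendix A.2.

We now turn to random pairs. On a finite set with labels $f$, the SWIM distribution [1, Definition 2] draws the pairs of layer $l$ independently, given the earlier layers, with probabilities proportional to
$$\frac{\|f(b)-f(a)\|}{\max\{\|\Phi^{(l-1)}(b)-\Phi^{(l-1)}(a)\|,\ \epsilon_l\}}.$$
Only pairs admissible in Definition 1 are drawn, $\epsilon_1=0$, and $\epsilon_2>0$ is fixed. We use the Euclidean norm in the denominator.

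**Theorem 3.** *Let $\mathcal X$ be finite. Sample two tanh layers of widths $N_1,N_2$, either uniformly from the admissible pairs, or from the SWIM distribution for pairwise distinct labels. As $N_1,N_2\to\infty$, the probability that the constants and the second layer span all functions on $\mathcal X$ tends to one.*

*Sketch of proof:* The bad frequencies of first-layer pairs lie in the zero set of a nonzero analytic function. The central limit theorem shows that this set is avoided. See Appendix A.5.

## 4 Illustrative examples: one hidden layer is not enough

**Proposition 1.** *Let $D\ge2$ and $\mathcal X=\{-1,1\}^D$. For either activation, every sampled network with one hidden layer has uniform distance at least $1$ from $f(x)=x_1x_2$. For tanh, the same holds for $f(x)=2x_1x_2$ on the unit sphere.*

*Proof.* On the cube, $(b_i-a_i)(x_i-a_i)\ge0$ for each $i$. Hence $t_{a,b}\ge0$, and every ReLU neuron is affine on $\mathcal X$.

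If $\|a\|=\|b\|$, then $t_{a,b}(x)-\frac12=\langle b-a,x\rangle/\|b-a\|^2$. Hence every tanh neuron is odd, on the cube and on the sphere.

In all cases the network $\Phi$ is a constant $c$ plus an odd function. The even part of $f-\Phi$ is $f-c$, which has norm at least $1$ because $f$ takes both values $\pm1$. ∎

Both sets have positive reach, so the thickening in [1] cannot simply be dropped for shallow networks. Together with Theorem 1, this shows that **two is exactly the smallest depth at which sampled tanh networks are universal on all compact sets.**

## 5 Conclusion

At a fixed small depth, tying weights to pairs of input points costs nothing in universality, on any compact input space. At depth one it can: sampled ReLU networks are affine on binary inputs, and sampled tanh networks are odd up to a constant on normalized inputs.

Some questions remain open. For ReLU, the smallest depth that works on all compact sets is two, three or four, and we have not determined which. Our proofs give no useful bounds on the widths. Theorem 3 concerns finite sets only, and for the SWIM distribution it requires distinct labels.

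# Appendix

## A Universality of sampled networks

The proofs are arranged as follows.

1. Section A.1 collects elementary tools.
2. Section A.2 treats input spaces with an interior point (Theorem 2).
3. Sections A.3 and A.4 treat arbitrary input spaces, for ReLU and tanh respectively (Theorem 1).
4. Section A.5 treats random pairs (Theorem 3).

### A.1 Preliminaries

We write $\sigma_{a,b}=\varrho\circ t_{a,b}$ for first-layer neurons and $\mathbb B_r(x)$ for open balls. Measures are finite signed Borel measures. By the Hahn–Banach and Riesz theorems, a function lies in a closed subspace of $C(K)$, for compact $K$, if every measure annihilating the subspace annihilates the function.

We have $t_{b,a}=1-t_{a,b}$. Expanding $\|x-b\|^2$ around $a$ gives
$$\|x-b\|\le\|a-b\|,\ x\ne a\quad\Longrightarrow\quad t_{a,b}(x)>0.\tag{1}$$

Let $0<\delta\le\operatorname{diam}\mathcal X$. A map $g$ is *$\delta$-injective* on a set $C$ if $g(x)\neq g(x')$ for all $x,x'\in C$ with $\|x-x'\|\ge\delta$. Given $f\in C(\mathcal X,\mathbb R^q)$ and $\epsilon>0$, call $\delta$ *fine* if $\|f(x)-f(x')\|<\epsilon$ whenever $\|x-x'\|<\delta$.

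**Lemma 1.**

1. *If a family of continuous functions is jointly $\delta$-injective on $\mathcal X$, so is a finite subfamily. In particular, a $\delta$-injective layer can be followed by a $\delta$-injective layer.*
2. *If $\delta$ is fine and the continuous map $g$ into $\mathbb R^N$ is $\delta$-injective on a compact $C\subset\mathcal X$, then $\|f-P\circ g\|<\epsilon$ on $C$ for some polynomial map $P$.*
3. *If depth $L$ is universal on all compact sets, so is depth $L+1$. The same holds for finite sets.*

*Proof.* (1) The pairs at distance at least $\delta$ form a compact set, and each function separates an open set of pairs. For the second statement, the neuron with pair $(x,x')$ separates $x$ from $x'$.

(2) By compactness, there is $r>0$ such that $\|g(x)-g(x')\|<r$ implies $\|x-x'\|<\delta$ on $C$. Take a finite partition of unity $\theta_i$ on $g(C)$ subordinate to balls $\mathbb B_r(g(x_i))$, $x_i\in C$. Then $\sum_i\theta_i(g)f(x_i)$ has distance less than $\epsilon$ from $f$ on $C$. Apply the Weierstrass theorem.

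(3) Choose a $\delta$-injective first layer $g$, and approximate the polynomial from (2) by a network of depth $L$ on $g(\mathcal X)$. Pairs in $g(\mathcal X)$ lift to pairs in $\mathcal X$. ∎

In a *weighted network*, the neurons $g_1,\dots,g_N$ of each hidden layer carry real *multiplicities* $m_i>0$. The neuron of the next layer with pair $(a,b)$ is
$$\varrho\big(S_{a,b}/S_{a,b}(b)\big),\qquad S_{a,b}(x)=\sum_i m_i\,\big(g_i(b)-g_i(a)\big)\big(g_i(x)-g_i(a)\big).\tag{2}$$
The first layer is as in Definition 1.

**Lemma 2.** *Every weighted network is a uniform limit of sampled networks of the same depth.*

*Proof.* For fixed pairs, admissibility is an open condition on the multiplicities, and the network depends continuously on them. So we may take them rational. Multiplying all multiplicities of one layer by a constant changes nothing, so we may take them integer. Now repeat each neuron $m_i$ times. ∎

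It therefore suffices to construct weighted networks, and Lemma 1(1) applies to them too. In (2) we may replace $g_i$ by $\alpha g_i+\beta$ with $\alpha\neq0$, since this only rescales $m_i$. For ReLU, the neuron (2) is a positive multiple of $\phi(S_{a,b})$.

**Lemma 3.** *$\psi^{(k)}(1)\ne0$ for all $k\ge1$.*

*Proof.* With $z=9^t/3$, we have $\psi=1-2/(1+z)$ and $d/dt=(\ln 9)\,z\,d/dz$. By induction,
$$\Big(z\frac d{dz}\Big)^k\frac1{1+z}=-\frac{zA_k(z)}{(1+z)^{k+1}},$$
where $A_1=1$ and $A_{k+1}=(1+z)(A_k+zA_k')-(k+1)zA_k$. Each $A_k$ has integer coefficients and constant term $1$. At $t=1$ we have $z=3$, and $A_k(3)\equiv1\pmod 3$. ∎

### A.2 Networks with a single hidden layer

We prove Theorem 2. Identify the affine hull of $\mathcal X$ isometrically with $\mathbb R^D$, and let $\mathbb B=\mathbb B_r(p)\subset\mathcal X$.

**Lemma 4.** *A measure $\mu$ on $\mathcal X$ that annihilates the constants and all $\sigma_{a,b}$ is zero.*

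*Proof.* **Tanh.** The function $b\mapsto\int\sigma_{b,p}\,d\mu$ is real-analytic on $\mathbb R^D\setminus\{p\}$ and vanishes on $\mathbb B\setminus\{p\}$, hence everywhere. Putting $w=(b-p)/\|b-p\|^2$, we get $\int\psi(1-\langle w,x-p\rangle)\,d\mu=0$ for all $w\neq0$. Differentiating at $w=0$ and using Lemma 3, all moments of $\mu$ vanish.

**ReLU.** If $D=1$, the pairs $(a,\max\mathcal X)$ give the functions $\phi(x-a)$, $a\in\mathcal X$. With the constants, they span a dense space by piecewise linear interpolation. Let $D\ge2$ and put
$$G_w(t)=\int\phi(\langle w,x\rangle-t)\,d\mu(x).$$
Pairs inside $\mathbb B$ show that $G_w(\langle w,a\rangle)=0$ for all $a\in\mathbb B$ and all $w$. Since $\phi(t)-\phi(-t)=t$, the measure annihilates affine functions. Using the pair $(a,a-w)$, it follows that
$$G_w(\langle w,a\rangle)=0\qquad\text{if }a\in\mathcal X,\ w\neq0,\ a-w\in\mathbb B.\tag{3}$$

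We first show that $\mu$ has no atoms. Fix $z\in\mathcal X$. The hyperplane $H_w=\{x:\langle w,x-z\rangle=0\}$ meets $\mathbb B$ for a nonempty open set of $w$. For such $w$, the function $G_w$ vanishes near $\langle w,z\rangle$. The jump of $G_w'$ there is $\mu(H_w)$, so $\mu(H_w)=0$. By Fubini's theorem, $|\mu|(H_w\setminus\{z\})=0$ for almost every $w$. Hence $\mu(\{z\})=0$.

Suppose $\mu\ne0$. Its support $\Sigma$ then has no isolated points. Let $z\in\Sigma$ be farthest from $p$, and put $w_0=z-p$. By (1), $z$ is the unique maximizer of $\langle w_0,\cdot\rangle$ on $\Sigma$. Choose $a_0\in\Sigma\setminus\{z\}$ close to $z$ and a number $t_0$ such that
$$\sup_{x\in\Sigma\setminus\mathbb B_{r/2}(z)}\langle w_0,x\rangle<\langle w_0,a_0\rangle<t_0<\langle w_0,z\rangle.$$
These inequalities persist for all $w$ in a neighborhood of $w_0$, which we take inside $\mathbb B_{r/2}(w_0)$. For such $w$, (3) applies to every $a\in\Sigma$ with $\langle w,a\rangle\ge\langle w,a_0\rangle$. The continuous function $G_w$ is affine on the gaps of $\langle w,\Sigma\rangle$ and zero to the right of this set. Thus $G_w=0$ on $[t_0,\infty)$.

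If $F$ is smooth and supported in $(t_0,\infty)$, then $F(s)=\int F''(t)\phi(s-t)\,dt$. So $\int F(\langle w,x\rangle)\,d\mu=0$ for all $w$ near $w_0$. Differentiating in $w$, as in [10], gives
$$\int x^\alpha F^{(|\alpha|)}(\langle w_0,x\rangle)\,d\mu=0$$
for every multi-index $\alpha$. Every smooth $\chi$ supported in $(t_0,\infty)$ equals $F^{(|\alpha|)}$ for some such $F$. Hence $\chi(\langle w_0,\cdot\rangle)\mu$ has vanishing moments and is zero. This contradicts $z\in\Sigma$. ∎

*Proof of Theorem 2.* Lemma 4 is the case $L=1$. For tanh and $L\ge2$, Theorem 1 applies; its proof does not use Theorem 2. For ReLU, it suffices by induction to find a layer that acts on $\mathcal X$ as an invertible affine map of $\mathbb R^D$.

For $b\in\mathbb B$, let $a(b)\in\mathcal X$ be farthest from $b$. By (1), $\sigma_{a(b),b}$ is affine on $\mathcal X$, with gradient parallel to $b-a(b)$. Suppose $v\ne0$ is orthogonal to all these gradients, and scale it so that $p+v\in\mathbb B$. Put $R(b)=\|b-a(b)\|^2$. Then
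$$R(p+v)\ge\|p+v-a(p)\|^2=R(p)+\|v\|^2.$$
In the same way $R(p)\ge R(p+v)+\|v\|^2$, a contradiction. So $D$ of these neurons have independent gradients, and they form the required layer. ∎

### A.3 Deep networks, ReLU activation

We start with finite sets, which can be mapped injectively to a line.

**Lemma 5.** *On a finite set $\mathcal X$, every function is a weighted ReLU network with three hidden layers.*

*Proof.* Fix $b\in\mathcal X$ and let $z$ be farthest from $b$. Take the first layer $(\sigma_{z,x})_{x\ne z}$. It separates points: if $x\neq x'$ and $\|x'-z\|\le\|x-z\|$, then $\sigma_{z,x}(x')<1=\sigma_{z,x}(x)$ by (1). Also by (1), $\langle x-z,b-z\rangle>0$ for $x\ne z$, so $\sigma_{z,x}(b)>0$.

The second-layer neuron with pair $(z,b)$ is proportional to $g=\sum_x m_x\sigma_{z,x}(b)\,\sigma_{z,x}$. It is injective for multiplicities outside finitely many hyperplanes. Use it as the whole second layer, and let $x^*$ maximize it. The pairs $(x,x^*)$ give the third-layer functions $\phi(g-g(x))$, which span $\mathbb R^{\mathcal X}$ together with the constants. ∎

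For infinite sets, the first two layers serve to construct one special neuron $h$.

**Lemma 6.** *Let $\mathcal X$ be infinite. For every $\delta$ there is a weighted ReLU network whose second hidden layer $(h,y)$, with $h$ scalar, satisfies:*

1. *$h$ takes infinitely many values, and $\min h=0$;*
2. *$h$ is $\delta$-injective on the closure of $\{h>0\}$;*
3. *$y$ is $\delta$-injective on $\mathcal X$.*

*Proof.* **Step 1: a neuron that singles out an accumulation point.** Let $\mathcal X^{\rm acc}$ be the nonempty compact set of accumulation points. Choose $b\in\mathcal X$ with $\mathcal X^{\rm acc}\ne\{b\}$, and let $p\in\mathcal X^{\rm acc}$ be farthest from $b$. Choose $c_j\in\mathcal X\setminus\{p\}$ with
$$c_j\to p,\qquad (c_j-p)/\|c_j-p\|\to v.$$
If $p$ is not isolated in $\mathcal X^{\rm acc}$, take the $c_j$ in $\mathcal X^{\rm acc}$. Call a first-layer neuron $\sigma$ *transversal* if $\sigma(c_j)\ne\sigma(p)$ for all large $j$.

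For every $x\ne p$ there are points $c\in\mathcal X$ arbitrarily close to $p$, possibly equal to $p$, for which $\sigma_{x,c}$ is transversal. Indeed, for $c$ near $p$ this neuron is affine near $p$, so it suffices that $\langle c-x,v\rangle\ne0$. If this fails for $c=p$, it holds for $c=c_j$ with $j$ large, because $\langle c_j-p,v\rangle>0$.

There is a transversal neuron $s$ whose unique maximizer on $\mathcal X^{\rm acc}$ is $p$. By (1), $\sigma_{b,p}$ has the second property. If $p$ is not isolated in $\mathcal X^{\rm acc}$, it is also transversal, by the choice of the $c_j$. Otherwise $\mathcal X^{\rm acc}\setminus\{p\}$ is compact, so the second property persists for $\sigma_{b,c}$ with $c$ near $p$, and we take a transversal neuron of this form.

The set $\Gamma=\{x\in\mathcal X:s(x)\ge s(p)\}$ consists of $p$ and isolated points of $\mathcal X$. In particular, it is countable.

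**Step 2: tilting.** Transversal neurons separate points. If $x\neq x'$ and $\|x'-p\|\le\|x-p\|$, then (1) gives $\sigma_{x,c}(x')>0=\sigma_{x,c}(x)$ for all $c$ near $p$. By Lemma 1, finitely many transversal neurons $\sigma_1,\dots,\sigma_N$ are jointly $\delta$-injective.

Pass to a subsequence on which the signs $e_0$ of $s(c_j)-s(p)$ and $e_i$ of $\sigma_i(c_j)-\sigma_i(p)$ are constant and nonzero. Avoiding countably many hyperplanes, choose $w_i>0$ such that
$$g=\sum_i e_0e_iw_i\sigma_i$$
is $\delta$-injective on $\Gamma$. Then $s_\kappa=s+\kappa g$ is $\delta$-injective on $\Gamma$ for all but countably many $\kappa>0$. We consider only such $\kappa$.

We claim that for small $\kappa$, the function $s_\kappa$ is $\delta$-injective on $C_\kappa=\{s_\kappa\ge s_\kappa(p)\}$. Otherwise, along a sequence $\kappa\to0$, there are $x_\kappa,x'_\kappa\in C_\kappa$ with
$$s_\kappa(x_\kappa)=s_\kappa(x_\kappa'),\qquad\|x_\kappa-x'_\kappa\|\ge\delta,\qquad x_\kappa\to x,\quad x'_\kappa\to x'.$$
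The limits lie in $\Gamma$, are at least $\delta$ apart, and satisfy $s(x)=s(x')$. We show that $x_\kappa,x'_\kappa\in\Gamma$ eventually, which contradicts the choice of $\kappa$.

If neither limit is $p$, both are isolated, and this is clear. Otherwise, say $x'=p$, so that $x_\kappa=x$ eventually. Since $x\in C_\kappa$ and $s(x)=s(p)$, we have $g(x)\ge g(p)$. The inequality is strict by the choice of $g$. Hence, eventually,
$$s(x_\kappa')-s(p)=\kappa\big(g(x)-g(x_\kappa')\big)>0,$$
so $x_\kappa'\in\Gamma$. This proves the claim. Fix such a $\kappa$.

**Step 3: the second layer.** By construction, $s_\kappa(c_j)-s_\kappa(p)$ has sign $e_0$ for all $j$. If $e_0=1$, put $(a,c)=(p,c_1)$. If $e_0=-1$, put $(a,c)=(c_J,p)$, with $J$ so large that $s_\kappa$ is still $\delta$-injective on $\{s_\kappa\ge s_\kappa(c_J)\}$. Such a $J$ exists by compactness.

In both cases $s(c)>s(a)$, and $\sigma_i(c)-\sigma_i(a)$ has sign $e_0e_i$. Give the first layer $(s,\sigma_1,\dots,\sigma_N)$ the multiplicities $1/(s(c)-s(a))$ and $\kappa w_i/|\sigma_i(c)-\sigma_i(a)|$. By (2), the neuron $h$ with pair $(a,c)$ is a positive multiple of $\phi(s_\kappa-s_\kappa(a))$.

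Property 2 follows. Property 1 holds because $h(a)=0$, and $h(c_j)\to h(p)$ with $h(c_j)\ne h(p)$ for large $j$. The first layer is $\delta$-injective, so Lemma 1 supplies $y$. ∎

We now use $h$ to recover the directions that $\mathcal X$ lacks.

**Lemma 7.** *Let $(h,y)$ be the second hidden layer of a weighted ReLU network, where $h$ takes infinitely many values and $\min h=0$. Put $A=\{h=0\}$. Let $f\in C(\mathcal X,\mathbb R^q)$, and suppose that polynomial maps $G,P$ satisfy*
$$\|f-G(h)\|\le\epsilon\ \text{ on }\{h>0\},\qquad\|f-P(y)\|\le\epsilon\ \text{ on }A.$$
*Then two further hidden layers give a weighted network within $2\epsilon$ of $f$.*

*Proof.* Fix $a_0\in A$. Let $E$ be the span of $y(A)-y(a_0)$, and let $\xi(x)$ be the orthogonal projection of $y(x)-y(a_0)$ onto $E$. Put $f_0=f-G(h)$, and define the polynomial $Q=P(y(a_0)+\cdot)-G(0)$ on $E$. Then
$$\|f_0\|\le\epsilon\ \text{ on }\{h>0\},\qquad\|f_0-Q(\xi)\|\le\epsilon\ \text{ on }A.\tag{4}$$
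Let $d\ge\max\{1,\deg Q\}$, and let $n$ be the dimension of the space of real polynomials of degree at most $d$ on $E$. Choose a finite set $B\subset A$ such that $\xi(B)$ affinely spans $E$. Choose $c_1,\dots,c_{n+1}\in\mathcal X$ whose values $\eta_j=h(c_j)$ satisfy
$$0<\eta_1<\dots<\eta_{n+1}=\max h.$$

**Step 1: the third layer.** Give $h$ multiplicity $m$ and each component of $y$ multiplicity $1$. We will let $m\to\infty$, and all error terms are uniform on $\mathcal X$.

The third layer uses the pairs $(c_j,b)$ for $j\le n$ and $b\in B$, and the pair $(c_n,c_{n+1})$. By (2), after an invertible affine change of each output, its neurons are
$$U_{jb}=\min\{m\eta_j,\ mh+v_{jb}\},\qquad U_0=\phi\big(m(h-\eta_n)+v_0\big),$$
where
$$v_{jb}=\frac{\langle y(c_j)-y(b),\,y-y(c_j)\rangle}{\eta_j},\qquad v_0=\frac{\langle y(c_{n+1})-y(c_n),\,y-y(c_n)\rangle}{\eta_{n+1}-\eta_n}.$$
Let $i$ range over the indices $jb$ and $0$. With $\gamma_{jb}(t)=\min\{\eta_j,t\}$ and $\gamma_0(t)=\phi(t-\eta_n)$, we have
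$$U_i=m\,\gamma_i(h)+O(1).\tag{5}$$
The $U_i$ receive multiplicities $M_i$ that do not depend on $m$, with $M_0=1$. For $k\le n$, define
$$C_k=\sum_{j,b}M_{jb}\gamma_{jb}(\eta_k),\qquad \Lambda_k=\frac1{C_k}\sum_{j,b}M_{jb}\gamma_{jb}(\eta_k)U_{jb},\qquad w_k=\frac1{C_k}\sum_{j,b}M_{jb}\gamma_{jb}(\eta_k)v_{jb}.$$
For large $m$,
$$\Lambda_k=mh+w_k\ \text{ on }\{h\le m^{-1/2}\},\qquad\Lambda_k\ge m^{1/2}-O(1)\ \text{ elsewhere}.\tag{6}$$

**Step 2: choice of the multiplicities.** On $A$ we have $w_k=w_k(a_0)+\langle\omega_k,\xi\rangle$, where $\omega_k\in E$ is given by
$$(C_k,\ C_k\omega_k)=\sum_{j=1}^n\min\{\eta_j,\eta_k\}\sum_{b\in B}M_{jb}\Big(1,\ \frac{\xi(c_j)-\xi(b)}{\eta_j}\Big).$$
For each $j$, the vectors in the inner sum span $\mathbb R\times E$. The matrix $(\min\{\eta_j,\eta_k\})_{j,k\le n}$ has determinant $\eta_1\prod_{j=2}^n(\eta_j-\eta_{j-1})\ne0$. So the linear map $(M_{jb})\mapsto(C_k,C_k\omega_k)_{k\le n}$ is onto $(\mathbb R\times E)^n$.

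Consequently, positive multiplicities give a nonempty open set of tuples $(\omega_1,\dots,\omega_n)\in E^n$. Tuples that are unisolvent for polynomials of degree at most $d$ are dense. Fix positive $M_{jb}$ that give such a tuple.

Write $Q=\sum_{r=0}^dQ_r$ in homogeneous parts. By unisolvence, the map $\pi\mapsto(Q_r(\partial)\pi)(0)$ on polynomials of degree at most $d$ equals $\sum_k\alpha_{rk}\pi(\omega_k)$ for some $\alpha_{rk}\in\mathbb R^q$. Taking $\pi=\langle\cdot,u\rangle^l$ gives
$$\sum_k\alpha_{rk}\langle\omega_k,u\rangle^l=\begin{cases}r!\,Q_r(u),&l=r,\\0,&l\ne r,\end{cases}\qquad u\in E,\ 0\le l\le d.$$
Let $\chi(t)=\min\{1,\phi(1-t)\}$ and $T>0$. Put $F_0(t)=\chi(t/T)$ and $F_r(t)=-\int_t^\infty F_{r-1}$. Each $F_r$ vanishes on $[T,\infty)$, and $F_r^{(r)}=F_0$ has Lipschitz constant $1/T$. Taylor expansion of $F_r$ to order $r$ therefore yields
$$\sum_{r,k}\alpha_{rk}F_r\big(\zeta+\langle\omega_k,u\rangle\big)=\chi(\zeta/T)\,Q(u)+O(1/T),\tag{7}$$
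uniformly for $\zeta\in\mathbb R$ and $u\in\xi(\mathcal X)$. Fix $T$ so that this error is at most $\epsilon/2$.

Let $V_m$ be the span of the constants and all possible fourth-layer neurons. Along a given sequence $m\to\infty$, call a sequence of functions $H_m$ *attainable* if $\operatorname{dist}(H_m,V_m)\to0$, componentwise for vector-valued functions. Attainability is preserved by sums, by multiplication with bounded scalar sequences, and by limits in the seminorm $\limsup_m\|\cdot\|_\infty$. Steps 3 and 4 hold along every sequence.

**Step 3: every continuous function of $h$ is attainable.** Let $h(a)<\eta_{n+1}$. By (2) and (5), $S_{a,c_{n+1}}/m^2\to\theta(h)$, where
$$\theta(t)=\sum_iM_i\big(\gamma_i(\eta_{n+1})-\gamma_i(h(a))\big)\big(\gamma_i(t)-\gamma_i(h(a))\big).$$
This function is nondecreasing and piecewise linear, with breakpoints among $\eta_1,\dots,\eta_n$. It vanishes at $h(a)$ and has positive slope immediately to the right. Hence the attainable function $\phi(\theta(h))$ is a positive multiple of $\phi(h-h(a))$ plus a combination of the $\phi(h-\eta_j)$ with $j\le n$ and $\eta_j>h(a)$.

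Taking $a=c_n,\dots,c_1$ in turn, and then arbitrary $a$, shows that every $\phi(h-h(a))$ is attainable. Piecewise linear interpolation on $h(\mathcal X)$ gives the claim.

**Step 4: if $a=a_m$ and $mh(a_m)$ is bounded, then $\phi(\Lambda_k-\Lambda_k(a))$ is attainable.** By (5), $U_i(a)=O(1)$ and $U_i(c_k)-U_i(a)=m\gamma_i(\eta_k)+\beta_i$, with numbers $\beta_i$ bounded in $m$. Since $\gamma_0(\eta_k)=0$,
$$\frac{S_{a,c_k}}m=C_k\big(\Lambda_k-\Lambda_k(a)\big)+e_m+O(1/m),\qquad e_m=\sum_iM_i\beta_i\gamma_i(h).$$
The sequence $e_m$ is attainable by Step 3, and $e_m=O(h)$. We claim that
$$\phi(S_{a,c_k}/m)-e_m=C_k\,\phi\big(\Lambda_k-\Lambda_k(a)\big)+O(m^{-1/2}).$$
On $\{h\le m^{-1/2}\}$ this holds because $e_m=O(m^{-1/2})$. Elsewhere, both arguments of $\phi$ are positive for large $m$ by (6), and the error is $O(1/m)$. The left side is attainable, which completes this step.

**Step 5: along a suitable sequence of $m$, all $F_r(mh+w_k-w_k(a_0))$ are attainable.** Put $R(t)=F_r(t-w_k(a_0))$. By (6), the function in question equals $R(\Lambda_k)$ for large $m$. We choose the sequence and points $a^*=a^*_m$ as follows.

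- *Case I: the positive values of $h$ accumulate at $0$.* Take points $a^*$ with $0<h(a^*)\to0$, and put $m=(T+2\max_k\|w_k\|_\infty)/h(a^*)$. For large $m$, the function $R$ vanishes on $[\Lambda_k(a^*),\infty)$.
- *Case II: they do not.* Take any sequence of $m$, and let $a^*$ maximize $w_k$ on $A$. For large $m$, we have $\{\Lambda_k>\Lambda_k(a^*)\}=\{h>0\}$.

In both cases the sequence of $m$ does not depend on $r$ or $k$. The compact sets
$$J_m=\Lambda_k(\mathcal X)\cap(-\infty,\Lambda_k(a^*)]$$
lie in a fixed bounded interval. Fix $\tau>0$ and divide this interval into closed pieces of length at most $\tau$. In each piece that meets $J_m$, take the least and the greatest point of $J_m$ as knots. Let $R_m$ be the piecewise linear interpolant of $R$ at these knots, constant beyond the extreme knots.

The number of knots is bounded in $m$. So are the slopes, because $R$ is locally Lipschitz. By (6), every knot equals $\Lambda_k(a)$ for a point $a$ with $mh(a)$ bounded. Thus $R_m(\Lambda_k)$ is attainable by Step 4.

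Every point of $J_m$ lies between two knots at distance at most $\tau$, so $R_m-R=O(\tau)$ on $J_m$. On $\{\Lambda_k>\Lambda_k(a^*)\}$, the difference $R_m(\Lambda_k)-R(\Lambda_k)$ is zero in Case I. In Case II it is the constant $R(w_k(a^*))$ for large $m$. Step 3 removes this constant, since $\mathbf 1_{\{h>0\}}$ is then a continuous function of $h$. Letting $\tau\to0$ proves the claim.

**Step 6: conclusion.** By Step 5, the sequence
$$H_m=\sum_{r,k}\alpha_{rk}F_r\big(mh+w_k-w_k(a_0)\big)$$
is attainable. Compare it with the left side of (7) at $\zeta=mh$ and $u=\xi$. Both vanish outside a set $\{h\le C/m\}$. On this set the continuous function $w_k-w_k(a_0)-\langle\omega_k,\xi\rangle$ tends to zero uniformly, because it vanishes on $A$ and $\mathcal X$ is compact. Hence
$$\|H_m-\chi(mh/T)Q(\xi)\|_\infty\le\epsilon/2+o(1).$$
Writing $\chi$ for $\chi(mh/T)$, we also have
$$\|\chi Q(\xi)-f_0\|\le\chi\|Q(\xi)-f_0\|+(1-\chi)\|f_0\|\le\epsilon+o(1).$$
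This follows from (4) and compactness, since $\chi>0$ only where $h<T/m$, and $\chi<1$ only where $h>0$. The attainable sequence $G(h)+H_m$ is therefore within $3\epsilon/2+o(1)$ of $f$. ∎

*Proof of Theorem 1 for ReLU.* For finite $\mathcal X$, use Lemma 5. For infinite $\mathcal X$, apply Lemma 6 with a fine $\delta$. Lemma 1(2) provides $G$ and $P$, and Lemma 7 gives a weighted network of depth four within $2\epsilon$ of $f$. Lemma 2 passes to sampled networks, and Lemma 1(3) gives all larger depths. ∎

### A.4 Deep networks, tanh activation

#### A.4.1 Infinite input spaces

We need two auxiliary results. The first enlarges the set from which base points can be taken.

**Lemma 8.** *Let $I\subset\mathbb R^D$ be a closed cube. Let $Z\subset I$ be the common zero set of all functions that are real-analytic near $I$ and vanish on $\mathcal X\cap I$. Then $Z$ is locally connected.*

*Proof.* By Frisch's theorem [12], the ring of germs of real-analytic functions along a compact semianalytic subset of $\mathbb R^D$ is Noetherian. So $Z$ is the zero set in $I$ of finitely many functions analytic near $I$, and is compact and semianalytic. By Łojasiewicz's theorem [13], such a set is homeomorphic to a finite simplicial complex. ∎

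**Lemma 9.** *For compact $Y\subset\mathbb R^N$, the constants and the functions*
$$u\mapsto\psi\Big(\frac{\langle\beta,u\rangle+\rho^2}{\|\beta\|^2+\rho^2}\Big),\qquad\beta\in Y\setminus\{0\},\ \rho\in\mathbb R,$$
*span a dense subspace of $C(Y)$.*

*Proof.* Let $\mu$ annihilate these functions, and fix $\beta\in Y\setminus\{0\}$. The real-analytic function
$$\kappa\mapsto\int\psi\big(1+\kappa(\langle\beta,u\rangle-\|\beta\|^2)\big)\,d\mu(u)$$
vanishes on $(0,\|\beta\|^{-2}]$, hence on $\mathbb R$. Differentiating at $0$ and using Lemma 3, we see that $\mu$ annihilates all polynomials in $\langle\beta,u\rangle$. This is also true for $\beta=0$. Integrating in $\beta$ gives, for all $k\ge0$,
$$0=\iint\langle\beta,u\rangle^k\,d\mu(u)\,d\mu(\beta)=\Big\|\int u^{\otimes k}\,d\mu(u)\Big\|^2.$$
So all moments vanish, and $\mu=0$. ∎

**Lemma 10.** *If $\mathcal X$ is infinite, weighted tanh networks with two hidden layers are dense in $C(\mathcal X,\mathbb R^q)$.*

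*Proof.* Fix $f$ and $\epsilon>0$. Let $p$ be an accumulation point, and let $c_j\in\mathcal X\setminus\{p\}$ tend to $p$. Choose a first layer $y$ that is $\delta$-injective for a fine $\delta$. It is analytic on $\mathbb R^D$, and after subtracting constants we may assume $y(p)=0$. Put $Y=y(\mathcal X)$. For $\beta\ne0$, define
$$\nu_{\beta,\theta,\rho}(u,\eta)=\psi\big(t_{(0,\rho),(\beta,\theta)}(u,\eta)\big)=\psi\Big(\frac{\langle\beta,u\rangle+(\theta-\rho)(\eta-\rho)}{\|\beta\|^2+(\theta-\rho)^2}\Big).$$
By Lemmas 1 and 9, $f$ is within $2\epsilon$ of a finite sum $\alpha_0+\sum_r\alpha_r\nu_{\beta_r,0,\rho_r}(y,0)$, where $\beta_r=y(b_r)\ne0$ and $b_r\in\mathcal X$. By uniform continuity, there is $\lambda>0$ such that
$$\Big\|f(x)-\alpha_0-\sum_r\alpha_r\,\nu_{\beta_r,\theta_r,\rho_r}(y(x),\eta)\Big\|<3\epsilon\tag{8}$$
for all $x\in\mathcal X$ and all $\eta,\theta_r\in[-\lambda,\lambda]$.

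Add the neuron $\sigma_{p,c_j}$ to the first layer with multiplicity $\lambda^2$. The second layer then sees the analytic map
$$\Phi_j=(y,\ \lambda\sigma_{p,c_j}),\qquad\Phi_j(\mathcal X)\subset K:=Y\times[-\lambda,\lambda].$$
After passing to a subsequence, $\Phi_j(b_r)$ converges to some $(\beta_r,\theta_r)$ for each $r$. Choose a closed cube $I$ centered at $p$ on which $y$ avoids all $\beta_r$, and let $Z$ be as in Lemma 8.

Fix $r$. For $a\in I$, let $g_{j,a}=\psi\circ t_{\Phi_j(a),\Phi_j(b_r)}\in C(K)$. Let $V_j$ be the closed span of the $g_{j,a}$ with $a\in\mathcal X\cap I$, and put
$$W=\{g\in C(K):\operatorname{dist}(g,V_j)\to0\}.$$
This is a closed subspace. We show in three steps that $\nu_{\beta_r,\theta_r,\rho}\in W$ for every real $\rho$.

First, $g_{j,a}\in V_j$ for all $a\in Z$. Indeed, if $\mu$ annihilates $V_j$, then $a\mapsto\int g_{j,a}\,d\mu$ is analytic near $I$ and vanishes on $\mathcal X\cap I$, hence on $Z$.

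Second, $Z$ is locally connected and contains $p$ and all $c_j$ with $j$ large. So there are connected sets $Z_j\subset Z$ containing $p$ and $c_j$, with $\operatorname{diam}Z_j\to0$. The function $\lambda\sigma_{p,c_j}$ equals $-\lambda/2$ at $p$ and $\lambda/2$ at $c_j$. It therefore takes any given value $\rho\in[-\lambda/2,\lambda/2]$ at some $a_j\in Z_j$. Then $\Phi_j(a_j)\to(0,\rho)$, and $g_{j,a_j}\to\nu_{\beta_r,\theta_r,\rho}$ uniformly on $K$. This proves the claim for $|\rho|\le\lambda/2$.

Third, if $\mu$ annihilates $W$, then $\rho\mapsto\int\nu_{\beta_r,\theta_r,\rho}\,d\mu$ is analytic on $\mathbb R$ and vanishes on an interval. So it vanishes identically, and the claim follows.

For $a\in\mathcal X\cap I$, the function $g_{j,a}\circ\Phi_j$ is the second-layer neuron with pair $(a,b_r)$. Apply the claim with $\rho=\rho_r$, and choose one $j$ large enough for all $r$. By (8), we obtain a network within $4\epsilon$ of $f$. ∎

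#### A.4.2 Finite input spaces

Put $\tilde\psi=\psi+\frac12$, so that $\tilde\psi(t)=\frac32\cdot\frac{9^t-1}{9^t+3}$. This function is increasing with range $(-\frac12,\frac32)$, and it fixes $0$, $\frac12$ and $1$.

**Lemma 11.** *For distinct nonzero vectors $x,x'$, let $t=t_{0,x}(x')$ and $t'=t_{0,x'}(x)$. Then $0\le\tilde\psi(t)\tilde\psi(t')<1$.*

*Proof.* The numbers $t,t'$ have the same sign, satisfy $tt'\le1$, and are not both $1$. If they are nonpositive, the product lies in $[0,\frac14)$. Otherwise we may assume $0<t'\le t$, so that $t'<1$. If $t'\le\frac12$, the product is below $\frac34$.

For $t'>\frac12$, consider $H(s)=\ln\tilde\psi(e^s)$ on $s\ge-\ln2$. With $z=e^s\ln9\ge\ln3$,
$$H'(s)=\frac{4z}{B(z)},\qquad B(z)=e^z+2-3e^{-z}.$$
The function $zB'-B$ equals $4\ln3-4>0$ at $z=\ln 3$, and its derivative $z(e^z-3e^{-z})$ is positive. So $H'$ decreases strictly, and $H$ is strictly concave. Since $t\le1/t'$, the logarithm of the product is at most $H(-\ln t')+H(\ln t')<2H(0)=0$. ∎

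Let $\mathcal X=\{x_0,\dots,x_n\}$, translated so that $x_0=0$. The first layer consists of all $\sigma_e$, where $e$ runs over the ordered pairs of distinct points, with multiplicities $m=(m_e)$. Put $g_e=\sigma_e-\sigma_e(x_0)$, and define the linear forms
$$K_{jk}(m)=\sum_em_e\,g_e(x_j)g_e(x_k).$$
By (2), the second-layer neuron with pair $(x_0,x_j)$ has the value $\psi(K_{jk}/K_{jj})$ at $x_k$. Let $\Delta(m)$ be the determinant of the $(n+1)\times(n+1)$ matrix whose row $0$ consists of ones and whose row $j\ge1$ consists of these values.

**Lemma 12.** *The real-analytic function $\Delta$ does not vanish identically on the positive orthant.*

*Proof.* We first show that, for distinct $j,k\ge1$, neither $K_{kk}$ nor $K_{jk}$ is a scalar multiple of $K_{jj}$. Put $u=\tilde\psi(t_{0,x_j}(x_k))$ and $u'=\tilde\psi(t_{0,x_k}(x_j))$. At the two indices $e=(x_0,x_j)$ and $e=(x_0,x_k)$, the coefficients are
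$$K_{jj}:\ (1,\,u'^2),\qquad K_{kk}:\ (u^2,\,1),\qquad K_{jk}:\ (u,\,u').$$
The relevant minors are $1-(uu')^2$ and $u'(1-uu')$. By Lemma 11, only the case of $K_{jk}$ with $u'=0$ remains. Then $x_j\perp x_k$ and $u=0$, so the multiple would have to be zero. But $t_{x_j,x_k}(0)\in(0,1)$, so $g_e(x_j)<0<g_e(x_k)$ for $e=(x_j,x_k)$, and $K_{jk}\ne0$.

It follows that we can choose a real line $m(\tau)=m^0+\tau m^1$, with $m^0$ positive, such that:

- each $K_{jj}(m(\tau))$, $j\ge1$, has a simple real zero $\tau_j$, and these zeros are distinct;
- $K_{jk}(m(\tau_j))\ne0$ for all distinct $j,k\ge1$.

Indeed, each requirement excludes only the zero set of a nonzero polynomial in $(m^0,m^1)$.

Along this line, all entries are meromorphic on the connected set $\mathbb C\setminus\{\tau_1,\dots,\tau_n\}$. Since $\psi$ has no real poles, row $j$ is holomorphic near every real point other than $\tau_j$. Suppose that $\Delta$ vanishes on the positive orthant. Then $\Delta(m(\tau))$ vanishes identically.

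Consider row $1$. Its entries at $x_0$ and $x_1$ are the constants $-\frac12$ and $\frac12$. In every other entry, the argument of $\psi$ has a simple pole at $\tau_1$. As real $\tau$ tends to $\tau_1$ from the right or the left, the row therefore equals
$$v^\pm+O\big(e^{-c/|\tau-\tau_1|}\big),\qquad c>0,$$
where $v^+$ and $v^-$ have opposite entries $\pm1$ outside $x_0,x_1$.

The cofactors of this row are holomorphic at $\tau_1$. Hence the determinant with row $1$ replaced by $v^+$ is holomorphic at $\tau_1$ and exponentially small on one side of it. It thus vanishes identically, and the same holds for $v^-$. Averaging, the determinant remains identically zero when row $1$ is replaced by
$$\tfrac12(v^++v^-)=\tfrac12\big(\mathbf 1_{\{x_1\}}-\mathbf 1_{\{x_0\}}\big).$$

Repeat this argument at $\tau_2,\dots,\tau_n$. We conclude that the constant vector and the vectors $\mathbf 1_{\{x_j\}}-\mathbf 1_{\{x_0\}}$, $j=1,\dots,n$, are linearly dependent, which is false. ∎

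*Proof of Theorem 1 for tanh.* At depth two, Lemma 10 covers infinite sets. For finite sets, choose $m$ with $\Delta(m)\ne0$ by Lemma 12. Then the second layer and the constants span $\mathbb R^{\mathcal X}$. Lemma 2 passes to sampled networks, and Lemma 1(3) gives all larger depths. ∎

### A.5 Randomly sampled networks

*Proof of Theorem 3.* Under either sampling rule, the first-layer distribution $\pi$ gives positive mass to every ordered pair of distinct points. Let $\hat m$ be the vector of empirical frequencies of the $N_1$ sampled pairs. The sampled first layer acts as the weighted layer of Section A.4.2 with multiplicities $\hat m$. With probability tending to one, $\hat m\ge\pi/2$ in every coordinate.

The function $\Delta$ is homogeneous of degree zero. By Lemma 12, its restriction to the open simplex is therefore a nonzero analytic function. Let $\Delta_r$ be the lowest nonzero homogeneous term of its Taylor series at $\pi$, of degree $r$.

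By the central limit theorem, $\sqrt{N_1}(\hat m-\pi)$ converges in law to a Gaussian vector $\Xi$ that is nondegenerate on the tangent space of the simplex. Hence $N_1^{r/2}\Delta(\hat m)$ converges in law to $\Delta_r(\Xi)$, which is almost surely nonzero. It follows that
$$\mathbb P\big(\hat m\ge\pi/2\ \text{ and }\ \Delta(\hat m)\ne0\big)\to1.$$

On this event, all distinct $a,b\in\mathcal X$ satisfy
$$\tfrac12N_1\min_e\pi_e\le\|\Phi^{(1)}(b)-\Phi^{(1)}(a)\|^2\le4N_1.$$
So, under either rule, each pair has conditional probability at least $\pi_0>0$ in the second layer, with $\pi_0$ independent of $N_1$. All $n$ pairs $(x_0,x_j)$ are then drawn with probability at least $1-n(1-\pi_0)^{N_2}$. When they are, $\Delta(\hat m)\ne0$ says that their neurons and the constants span $\mathbb R^{\mathcal X}$. ∎
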